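# Conjugate Duality for Convex-Linear Problems in Ordered Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector optimization problems with linear inequality constraints and a convex objective function, which maps a convex set into an Archimedean ordered vector space. For the objective space $\mathbb R^m$, Wanka and Boţ proved strong conjugate duality under a Slater condition and for a nonzero right-hand side. We determine exactly where their theorem remains true.

For a strictly positive weight $\lambda$, strong duality holds at the $\lambda$-minimal solutions of all such problems if and only if $\lambda$ has the Levi property, that is, obeys the monotone convergence theorem. Neither a lattice structure nor compactness is needed. The main step shows that, for such $\lambda$, every affine minorant of the scalarized objective function comes from an affine minorant of the vector function. For a closed cone in a Banach space and a continuous weight, the criterion says that $\lambda$ defines a bounded base. If such a cone admits a continuous weight, strong duality holds at all properly efficient solutions of all these problems exactly when the cone has a weakly compact base.

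**Key words** vector duality – conjugate duality – convex operators – Levi property – optimality conditions

## 1 Introduction

Conjugate duality for vector-valued functions has mostly been developed in spaces with the least upper bound property (cf. Zowe [19], Kusraev and Kutateladze [11] and, more recently, Drapeau, Jamneshan and Kupper [7]). This property is equivalent to the Hahn-Banach extension theorem for operators (cf. [1], [14]), and it excludes every ordering that is not a lattice. For more general orderings one usually takes conjugates of the scalarized objective function (cf. [4]) or set-valued conjugates (cf. Dinh and Long [6]).

The dual problem of Wanka and Boţ [17] contains the conjugates of the objective functions themselves, and the weights occur only in its constraints. They proved strong duality at every properly efficient solution for the componentwise ordering of $\mathbb R^m$. Their Remark 3 mentions other orderings and other objective spaces. We ask in which of them the theorem holds.

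The difficulty lies in one step. Scalar duality provides an affine minorant of $\lambda F$, where $F$ is the objective function and $\lambda$ the weight. The vector dual needs an affine minorant of $F$ with exactly this scalarization. In $\mathbb R^m$ it is supplied by the formula for the conjugate of a sum.

Earlier results on this step in infinite dimensions are of two kinds. In lattices there are the theorem of Strassen [13] and its extension to Maharam operators (cf. [11]). At points of continuity there are the theorems of Valadier [15] and Zowe [18], which rest on weak compactness assumptions on the ordering. Fel'dman [8] and Borwein [2] obtained subgradients from monotone completeness alone (see also Németh [12]), but their construction does not prescribe the scalarization.

We show that the step can be carried out whenever a strictly positive $\lambda$ has the Levi property (Theorem 2). This holds for every convex function on every convex subset of a vector space. As far as we know, the result is new even for continuous functions with values in $\mathbb R\times c_0$, ordered by the epigraph of the norm.

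Our main result is that, in an Archimedean space, the Levi property is necessary and sufficient for strong duality with the weight $\lambda$ (Theorem 4). Theorem 5 gives the criteria for Banach spaces, where problems in one real variable already decide the question. As in [17], we assume a Slater condition and a nonzero right-hand side, and solutions may lie on the boundary of the domain of $F$. The necessity assertions refer to this whole class of problems. Converse duality and optimality conditions complete the paper.

## 2 Problem formulation

Let $X,Y,Z$ be real vector spaces, and let $K_0\subseteq X$, $K_1\subseteq Y$ and $C\subseteq Z$ be convex cones containing the origin, with $C\ne\{0\}$. We write $z\le z'$ for $z'-z\in C$. Throughout, $C$ is *Archimedean*: if $u\in C$ and $z\le u/n$ for all $n$, then $z\le0$. Closed cones have this property.

We consider the problem

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}F(x),\qquad \mathcal A=\{x\in D:\ x\in K_0,\ Ax+b\in-K_1\}.$$

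Here $D\subseteq X$ is nonempty and convex, $F:D\to Z$ is convex with respect to $C$, $A:X\to Y$ is linear and $b\in Y$. Compositions are written as products. The set of linear functionals that are nonnegative on a cone $K$ is denoted by $K^*$.

Two settings are treated together.

- In the *algebraic setting* all linear maps are admitted, and $\operatorname{int}$ denotes the algebraic interior.
- In the *Banach setting* $X,Y,Z$ are Banach spaces, the cones are closed, and $\operatorname{int}$ denotes the norm interior. The operator $A$, the weights and the dual variables are continuous.

**Definition 1** *A weight is a linear functional $\lambda$ on $Z$ with $\lambda z>0$ for all $z\in C\setminus\{0\}$. An element $\bar x\in\mathcal A$ is properly efficient if, for some weight $\lambda$, it solves*

$$(P_\lambda)\qquad \inf_{x\in\mathcal A}\lambda F(x).$$

We assume that a weight exists, so that $C$ is pointed. Whenever a weight $\lambda$ is fixed, $c$ denotes an element of $C$ with $\lambda c=1$.

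**Definition 2** *The problem $(P)$ is regular if $b\neq0$ and some $x'\in K_0\cap\operatorname{int}D$ satisfies $Ax'+b\in-\operatorname{int}K_1$. In the Banach setting $F$ is also required to be continuous at $x'$.*

These are the hypotheses of Theorem 4 in [17].

**Definition 3** *A weight $\lambda$ has the Levi property if every increasing sequence $(z_n)$ in $Z$ with $\sup_n\lambda z_n<\infty$ has an upper bound $z$ with $\lambda z=\sup_n\lambda z_n$.*

For such a weight,

$$d_n\in C,\ \ \lambda d_n\le4^{-n}\ \ (n\geq 1)\quad\Longrightarrow\quad d_n\le2^{-n}u\ \text{ for some }u\in C\text{ and all }n.\tag{1}$$

Indeed, any upper bound $u$ of the partial sums of $\sum2^nd_n$ will do.

For $Z$-valued maps we write $H'\preceq H$ if $\operatorname{dom}H'\supseteq\operatorname{dom}H$ and $H'\le H$ on $\operatorname{dom}H$. Sublinear maps are defined on convex cones containing the origin.

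**Lemma 1** *Let $\lambda$ have the Levi property and let $S\subseteq Z$ be nonempty.*

*(a) An upper bound $w$ of $S$ with $\lambda w=\sup\lambda(S)$ is the least upper bound of $S$.*

*(b) If $S$ is directed upwards and $\lambda(S)$ is bounded above, then $\sup S$ exists and $\lambda(\sup S)=\sup\lambda(S)$. The analogous assertion holds for infima.*

*(c) A $\preceq$-chain of convex maps $H_i$ with $\lambda H_i\ge0$ has a pointwise infimum $H$ on the union of the domains. It is convex and satisfies $\lambda H\ge0$. It is sublinear if all $H_i$ are.*

*Proof* (a) Choose $s_n\in S$ with $\lambda(w-s_n)\le4^{-n}$. By (1), every upper bound $w'$ of $S$ satisfies $w-w'\le w-s_n\le2^{-n}u$. Hence $w\le w'$.

(b) Choose an increasing sequence $(s_n)$ in $S$ with $\lambda s_n\to\sup\lambda(S)$. By the Levi property and (a), it has a supremum $w$, and $\lambda w=\sup\lambda(S)$. Given $s\in S$, choose an increasing sequence $(s_n')$ in $S$ with $s_n'\ge s_n$ and $s_n'\geq s$. Its supremum $w'$ satisfies $w'\ge w$ and $\lambda w'=\lambda w$. Thus $w=w'\ge s$.

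(c) The infimum exists and satisfies $\lambda H\geq0$ by (b). Let $x\in\operatorname{dom}H_i$, $y\in\operatorname{dom}H_j$ and $0<\theta<1$. Convexity of the smaller of $H_i,H_j$ gives

$$H(\theta x+(1-\theta)y)\le\theta H_i(x)+(1-\theta)H_j(y).$$

Now take the infimum over $i$ and then over $j$. Positive homogeneity also passes to infima. □

**Lemma 2** *In the Banach setting, a weight $\lambda$ has the Levi property if and only if the base $B_\lambda=\{z\in C:\lambda z=1\}$ is bounded.*

*Proof* If $B_\lambda$ is bounded, then $\|z\|\le M\lambda z$ on $C$ for some $M$. An increasing sequence on which $\lambda$ is bounded is therefore a Cauchy sequence. Its limit is the required upper bound.

For the converse we use a standard renorming argument. On $C-C$ put

$$\|z\|_1=\inf(\|z_1\|+\|z_2\|),\qquad\|z\|_\lambda=\inf(\lambda z_1+\lambda z_2),$$

where the infima run over $z=z_1-z_2$ with $z_1,z_2\in C$. The first seminorm dominates $\|\cdot\|$. If $\|z\|_\lambda=0$, then (1) gives $\pm z\le2^{-n}u$ for all $n$, so $z=0$. Thus both are norms.

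For each of them, completeness follows once every absolutely convergent series with terms in $C$ converges. This holds for $\|\cdot\|_1$ because $C$ is closed, and for $\|\cdot\|_\lambda$ by the Levi property. Since $\|\cdot\|_\lambda\le\|\lambda\|\,\|\cdot\|_1$, the open mapping theorem yields

$$\|z\|\le\|z\|_1\le M\|z\|_\lambda\le M\lambda z\qquad(z\in C).\qquad\square$$

*Remark 1*

(a) Every weight for a closed pointed cone in $\mathbb R^m$ has the Levi property. So do the integral on $L^1$ and the trace on the self-adjoint trace class operators.

(b) Let $E$ be any Banach space, and order $\mathbb R\times E$ by $C_E=\{(t,y):\|y\|\le t\}$. Then $\lambda(t,y)=t$ has the Levi property. For nonreflexive $E$, this space is not a lattice and has order intervals that are not weakly compact.

## 3 The dual of the scalarized problem

For a linear functional $\tau$ on $X$ put $(\lambda F)^*(\tau)=\sup_{x\in D}\{\tau x-\lambda F(x)\}$. We begin with the usual scalar duality theorem, obtained from a perturbation as in [17].

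**Theorem 1** *Let $(P)$ be regular and $\inf(P_\lambda)>-\infty$. Then there are linear functionals $\tau$ on $X$ and $\gamma$ on $Y$ such that*

$$-\gamma\in K_1^*,\qquad\tau-\gamma A\in K_0^*,\qquad\inf(P_\lambda)=-(\lambda F)^*(\tau)-\gamma b.\tag{2}$$

*Proof* The convex function

$$h(\varphi,\eta)=\inf\{\lambda F(x+\varphi):\ x\in K_0,\ x+\varphi\in D,\ Ax+b-\eta\in-K_1\}$$

is finite at the origin. Taking $x=x'$ shows that the origin is interior to its domain and, in the Banach setting, that $h$ is bounded above near the origin. Hence $h$ has a subgradient $(\tau,\gamma)$ there, which means that

$$\lambda F(y)\ge\inf(P_\lambda)+\tau(y-x)+\gamma(Ax+b+k)\qquad(y\in D,\ x\in K_0,\ k\in K_1).$$

This gives both cone conditions and $\inf(P_\lambda)\le-(\lambda F)^*(\tau)-\gamma b$. The reverse inequality holds because $\tau x\ge\gamma Ax\ge-\gamma b$ on $\mathcal A$. □

We want to replace $(\lambda F)^*$ by the conjugate of $F$ itself. For a linear operator $T:X\to Z$ let

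$$F^*(T)=\sup_{x\in D}\{Tx-F(x)\},$$

provided that this least upper bound exists in $Z$. Outside lattices it may fail to exist even when the set is bounded above. The next theorem shows that it exists for sufficiently many operators.

**Theorem 2** *Let $\lambda$ have the Levi property, let $F:D\to Z$ be convex, and let $(\lambda F)^*(\tau)<\infty$. Then there is a linear operator $T:X\to Z$ such that $F^*(T)$ exists and*

$$\lambda T=\tau,\qquad\lambda F^*(T)=(\lambda F)^*(\tau).\tag{3}$$

*In the Banach setting, $T$ is continuous if $\tau$ is continuous and $F$ is continuous at an interior point of $D$.*

*Remark 2* The proof passes to a minimal sublinear operator and shows that it is linear. This scheme is that of Fel'dman [8] (cf. [2]), where an operator is lowered by taking a directional derivative. That step may destroy a prescribed scalar minorant. We use averages of differences which preserve the minorant up to a small constant, and we remove the constant by homogeneity.

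The averages are provided by a purely scalar lemma. No topology is used until the last step of the proof of Theorem 2.

**Lemma 3** *Let $q:\Gamma\to[0,\infty)$ be sublinear, $V=\Gamma-\Gamma$, $e\in V$ and $\varepsilon>0$. There are a linear functional $\nu$ on $V$, nonnegative on $\Gamma$, and points $u_0,\dots,u_N\in\Gamma\cap(\Gamma-e)$ such that*

$$g(x)=\frac1{N+1}\sum_{k=0}^N\big[q(x+u_k)-q(u_k)\big]-\nu x$$

*satisfies $g(e)\le\varepsilon$, and $g(x)\ge-\varepsilon$ whenever all $x+u_k$ belong to $\Gamma$.*

*Proof* Put $\delta=\varepsilon/2$. Write $e=y_1-y_2$ with $y_1,y_2\in\Gamma$, and let $a_0=y_1+y_2$. The function

$$r(x)=\inf\{q(y):\ y\in\Gamma,\ y-x\in\Gamma\}$$

is finite and sublinear on $V$. By the Hahn-Banach theorem there is a linear $\nu\le r$ with $\nu a_0=r(a_0)$. For $x\in\Gamma$ we have $r(-x)=0$ and $r(x)\le q(x)$. Hence $0\le\nu\le q$ on $\Gamma$.

Choose $a\in a_0+\Gamma$ with $q(a)\le r(a_0)+\delta$, and put $\tilde q=q-\nu$. Then

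$$\tilde q\ge0,\qquad\tilde q(a)\le\delta,\qquad a\pm e\in\Gamma.$$

Fix $N\ge1$ with

$$\tilde q(a+e)+\tilde q(a-e)\le(N+1)\delta.\tag{4}$$

Every finite subset of $V$ has a translate in $\Gamma$. Therefore

$$Q(x_0,\dots,x_N)=\inf\Big\{\sum_{k=0}^N\tilde q(v+x_k):\ v\in V,\ v+x_k\in\Gamma\text{ for all }k\Big\}$$

is finite and sublinear on $V^{N+1}$. Let $\sum_k\xi_kx_k$ be a linear minorant of $Q$ that agrees with $Q$ at $(0,e,\dots,Ne)$. Taking $v=0$ shows that $\xi_k\le\tilde q$ on $\Gamma$. From $Q(x,\dots,x)=0$ we get $\sum_k\xi_k=0$. Consequently

$$-\xi_ja=\sum_{k\ne j}\xi_ka\le N\delta\qquad(j=0,\dots,N).\tag{5}$$

Choose $v$ attaining the infimum $Q(0,e,\dots,Ne)$ up to $\delta$, and put $v_k=v+ke\in\Gamma$. Since $\sum_k\xi_kv=0$,

$$\sum_{k=0}^N\big[\tilde q(v_k)-\xi_kv_k\big]\le\delta,\tag{6}$$

and all terms of this sum are nonnegative.

Define $u_k=v_k$ for $k<N$ and $u_N=a$. These points lie in $\Gamma\cap(\Gamma-e)$. By (5) and (6),

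$$(N+1)g(x)=\sum_k\big[\tilde q(x+u_k)-\tilde q(u_k)\big]\ge\sum_k\big[\xi_ku_k-\tilde q(u_k)\big]\ge-\delta-(N+1)\delta.$$

Thus $g\ge-\varepsilon$.

Next, (6) and the inequalities $\tilde q(v_{k-1})\ge\xi_kv_k-\xi_ke$ give

$$\sum_{k=1}^N\big[\tilde q(v_k)-\tilde q(v_{k-1})\big]\le\delta+\sum_{k=1}^N\xi_ke=\delta-\xi_0e.$$

By (5) we have $-\xi_0e=\xi_0(a-e)-\xi_0a\le\tilde q(a-e)+N\delta$. Adding the term belonging to $u_N$, we obtain

$$(N+1)g(e)\le(N+1)\delta+\tilde q(a-e)+\tilde q(a+e).$$

Now (4) yields $g(e)\le\varepsilon$. □

The *homogenization* of a convex map $H$ is the sublinear map $p(tx,t)=tH(x)$ on the cone $\{(tx,t):x\in\operatorname{dom}H,\ t\ge0\}$.

**Lemma 4** *Let $H$ be a convex $Z$-valued map with $\lambda H\ge0$, let $y$ belong to the affine hull of $\operatorname{dom}H$, and let $\varepsilon>0$. There is a convex map $H'$, defined on a subset of this affine hull containing $y$, such that*

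$$H'\preceq H+\varepsilon c,\qquad\lambda H'\ge0,\qquad\lambda H'(y)\le2\varepsilon.$$

*Proof* Let $p:\Gamma\to Z$ be the homogenization of $H$. Apply Lemma 3 to $q=\lambda p$ and $e=(y,1)\in\Gamma-\Gamma$. On the convex set of all $x$ with $(x,1)+u_k\in\Gamma$ for every $k$, define

$$H'(x)=\frac1{N+1}\sum_{k=0}^N\big[p((x,1)+u_k)-p(u_k)\big]+\big(\varepsilon-\nu(x,1)\big)c.$$

This map is convex, and $\lambda H'(x)=g(x,1)+\varepsilon$. For $x\in\operatorname{dom}H$, each bracket is at most $p(x,1)=H(x)$, and $\nu(x,1)\ge0$. □

*Proof of Theorem 2* Put $\beta=(\lambda F)^*(\tau)$. Let $p_0:\Gamma_0\to Z$ be the homogenization of $F(x)-(\tau x-\beta)c$, and let $V=\Gamma_0-\Gamma_0$. Then $\lambda p_0\ge0$.

Consider all sublinear maps $p\preceq p_0$ with domain in $V$ and $\lambda p\ge0$. By Lemma 1(c) and Zorn's lemma there is a minimal one, say $p:\Gamma\to Z$. Fix $e\in V$. We claim that $e\in\Gamma$ and $\lambda p(e)=0$.

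Start with $H_0=p$, and obtain $H_n$ from $H_{n-1}$ by Lemma 4 with $y=ne$ and $\varepsilon=2^{-n}$. All the domains have affine hull $V$. The maps $H_n+2^{-n}c$ decrease with respect to $\preceq$. By Lemma 1(c), their infimum $H$ is convex and satisfies

$$H\preceq p+c,\qquad\lambda H\ge0,\qquad\lambda H(ne)\le3\cdot2^{-n}\quad(n\ge1).\tag{7}$$

The quotients $R_t(x)=(H(tx)-H(0))/t$ increase with $t>0$. Let $\Gamma'$ be the set of all $x$ for which they are defined for every $t>0$ and $\sup_t\lambda R_t(x)<\infty$. By Lemma 1(b), the supremum $p'(x)=\sup_tR_t(x)$ exists on $\Gamma'$, and

$$\lambda p'(x)=\lim_{t\to\infty}\frac{\lambda H(tx)}t\ge0.$$

The relations $R_t(sx)=sR_{st}(x)$ for $s>0$ and $R_t(x+y)\le R_{2t}(x)+R_{2t}(y)$ show that $\Gamma'$ is a convex cone and that $p'$ is sublinear. By (7), $e\in\Gamma'$ and $\lambda p'(e)=0$.

For $x\in\Gamma$ and $0<s\le t$, (7) also gives

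$$R_s(x)\le R_t(x)\le p(x)+\frac{c-H(0)}t,\qquad c-H(0)\in C.$$

Since $C$ is Archimedean, $R_s(x)\le p(x)$. Hence $p'\preceq p$, and minimality gives $p'=p$. This proves the claim.

Thus $\Gamma=V$ and $\lambda p=0$. Each element $p(x)+p(y)-p(x+y)$ lies in $C\cap\ker\lambda=\{0\}$, so $p$ is linear. Extend it by zero on a complement of $V$ to a linear map $L:X\times\mathbb R\to\ker\lambda$. Put

$$Tx=L(x,0)+(\tau x)c,\qquad w=\beta c-L(0,1).$$

Then $\lambda T=\tau$ and $\lambda w=\beta$. The inequality $L(x,1)\le p_0(x,1)$ says that $Tx-F(x)\le w$ on $D$. By Lemma 1(a), $w=F^*(T)$.

Finally, consider the Banach setting, with $\tau$ continuous and $F$ continuous at $x'\in\operatorname{int}D$. The map $d(x)=F(x)+w-Tx$ takes values in $C$, and $\lambda d=\lambda F+\beta-\tau$ is bounded near $x'$. By Lemma 2, $d$ is bounded near $x'$. Hence so is $T$, and $T$ is continuous. □

A special case is a sandwich theorem with values in an arbitrary Banach space. Its hypothesis is the control inequality for the delta-convex mappings of Veselý and Zajíček [16].

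**Corollary 1** *Let $E$ be a Banach space. Suppose that $f:D\to[0,\infty)$ and $h:D\to E$ satisfy*

$$\|\theta h(x)+(1-\theta)h(y)-h(x_\theta)\|\le\theta f(x)+(1-\theta)f(y)-f(x_\theta)$$

*for all $x,y\in D$ and $\theta\in[0,1]$, where $x_\theta=\theta x+(1-\theta)y$. Then there is an affine map $a:X\to E$ with $\|h(x)-a(x)\|\le f(x)$ on $D$.*

*Proof* The map $F=(f,h)$ is convex for the cone $C_E$. Theorem 2 with $\tau=0$ gives $T=(0,T_2)$ and $F^*(T)=(-\inf f,w_2)$. Since $F(x)+F^*(T)-Tx\in C_E$, we may take $a(x)=T_2x-w_2$. □

## 4 The vector dual problem

The dual variables are linear operators $T:X\to Z$ and $\Delta:Y\to Z$. The dual problem is

$$(P^*)\qquad\operatorname*{v-max}_{(T,\Delta)\in\mathcal B}G(T,\Delta),\qquad G(T,\Delta)=-F^*(T)-\Delta b.$$

The set $\mathcal B$ consists of the pairs for which $F^*(T)$ exists and some weight $\mu$ satisfies

$$-\mu\Delta\in K_1^*,\qquad\mu(T-\Delta A)\in K_0^*.\tag{8}$$

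For $C=\mathbb R^m_+$ and objective functions with common domain $D$, this is the dual of [17]. The variables $p_i^*$ and $\delta_i^*$ used there are the rows of $T$ and $\Delta$.

**Definition 4** *A pair in $\mathcal B$ is maximal if its value is a maximal element of $G(\mathcal B)$. Strong duality holds at $\bar x\in\mathcal A$ if $F(\bar x)\in G(\mathcal B)$.*

The weight $\mu$ in (8) is free. It need not be the weight by which $\bar x$ was found.

## 5 Weak and strong duality

**Theorem 3** *Let $x\in\mathcal A$, and let $(T,\Delta)\in\mathcal B$ satisfy (8). Then $\mu G(T,\Delta)\le\mu F(x)$. If $G(T,\Delta)\ge F(x)$, then equality holds, the pair is maximal, and $F^*(T)=Tx-F(x)$.*

*Proof* All three terms on the right of

$$\mu\big(F(x)-G(T,\Delta)\big)=\mu\big(F(x)+F^*(T)-Tx\big)+\mu(T-\Delta A)x+\mu\Delta(Ax+b)\tag{9}$$

are nonnegative. If $G(T,\Delta)\ge F(x)$, both sides vanish, and strict positivity of $\mu$ gives the two equalities. The same argument applies to every pair whose value dominates $G(T,\Delta)$, which proves maximality. □

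**Lemma 5** *Let $(P)$ be regular, let the conclusion of Theorem 2 hold for $\lambda$, and let $\inf(P_\lambda)>-\infty$. Every $z\in Z$ with $\lambda z=\inf(P_\lambda)$ is the value of a pair in $\mathcal B$ satisfying (8) with $\mu=\lambda$.*

*Proof* Take $\tau,\gamma$ from (2) and $T$ from (3). As in [17], use $b\ne0$ to choose a functional $\rho$ with $\rho b=1$. Put

$$z_0=-F^*(T)-(\gamma b)c-z,\qquad\Delta y=(\gamma y)c+(\rho y)z_0.$$

By (2) and (3), $\lambda z_0=0$. Hence $\lambda\Delta=\gamma$, so (8) holds with $\mu=\lambda$. Moreover $G(T,\Delta)=z$. □

We can now state the main result.

**Theorem 4** *In the algebraic setting, the following assertions about a weight $\lambda$ on an Archimedean ordered vector space $Z$ are equivalent.*

*(i) The weight $\lambda$ has the Levi property.*

*(ii) For all $X$, all convex $F:D\to Z$ and all $\tau$ with $(\lambda F)^*(\tau)<\infty$, some linear operator $T$ satisfies (3).*

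*(iii) For every regular problem $(P)$ with objective space $Z$, strong duality holds at every solution of $(P_\lambda)$.*

*Proof* Theorem 2 gives (i)⇒(ii), and Lemma 5 gives (ii)⇒(iii).

Assume (iii), and let $d_n\in C$ with $s=\sum_n\lambda d_n<\infty$. It suffices to find an upper bound $z$ of the partial sums of $\sum d_n$ with $\lambda z=s$.

Let $c_{00}$ be the space of finitely supported real sequences, with unit vectors $e_n$. Put $X=c_{00}\times\mathbb R\times\ker\lambda$ and $D=\{(y,t,k):t\ge0\}$, and define

$$F(y,t,k)=st\,c-\sum_n\min\{y_n,t\}\,d_n+k.$$

The sum is finite on $D$, and $F$ is convex. Choose the constraint data

$$K_0=X,\qquad Y=\mathbb R,\qquad K_1=\mathbb R_+,\qquad A=0,\qquad b=-1.\tag{10}$$

The problem is regular and $\mathcal A=D$. Since $\lambda F\ge0$ and $F(0)=0$, the origin solves $(P_\lambda)$.

By (iii), Theorem 3 and (8), there are an operator $T$ and a weight $\mu$ with $T\le F$ on $D$ and $\mu T=0$. Evaluating at $(0,0,\pm k)$ gives $T(0,0,k)=k$. Thus $\mu$ vanishes on $\ker\lambda$ and is a positive multiple of $\lambda$. Therefore $\lambda T=0$.

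Since $T(e_n,0,0)\le F(e_n,0,0)=0$, strict positivity now gives $T(e_n,0,0)=0$. Hence, for every $N$,

$$T(0,1,0)=T(e_1+\dots+e_N,1,0)\le sc-\sum_{n=1}^Nd_n.$$

The element $z=sc-T(0,1,0)$ has the required properties. □

In Banach spaces the criterion becomes geometric. Part (b) below concerns the global form of strong duality considered in [17].

**Theorem 5** *Consider the Banach setting, with a closed cone $C$ that admits a weight.*

*(a) For a weight $\lambda$ the following are equivalent.*

- *(i) The base $B_\lambda$ is bounded.*
- *(ii) For every regular problem, strong duality holds at every solution of $(P_\lambda)$.*
- *(iii) Assertion (ii) holds for the problems with $X=Y=\mathbb R$ in which $F$ is continuous on a compact interval $D$.*

*(b) Strong duality holds at every properly efficient solution of every regular problem if and only if $B_\lambda$ is weakly compact for one, equivalently for every, weight $\lambda$.*

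*Proof* (a) Lemma 2, Theorem 2 and Lemma 5 give (i)⇒(ii), and (ii)⇒(iii) is trivial. Suppose that $B_\lambda$ is unbounded. Then the Levi property fails by Lemma 2. We construct a counterexample to (iii) with the constraint data (10).

*Case 1: some increasing sequence $(z_n)$ with $\sup_n\lambda z_n<\infty$ has no upper bound.* After subtracting a multiple of $c$, we have $\lambda z_n\uparrow0$. Choose $t_n$ strictly decreasing to $0$ with $\sum t_n\|z_n\|<\infty$. Put $\sigma(t)=z_n$ for $-t_n\le t<-t_{n+1}$, and define

$$F(t)=\int_0^t\sigma(r)\,dr\qquad\text{on }D=[-t_1,0].$$

The function $\sigma$ is integrable and increasing, so $F$ is continuous and convex. The problem is regular. Since $\lambda F\ge0$, the origin solves $(P_\lambda)$.

If strong duality held there, Theorem 3 would give $z\in Z$ with $tz\le F(t)$ on $D$. But $F(-t_n)\le-t_nz_n$, so $z\ge z_n$ for all $n$. This is a contradiction.

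*Case 2: every such sequence has an upper bound.* Then (1) remains valid. Take a sequence $(z_n)$ violating the Levi property. After a translation and passage to a subsequence, $-4^{-n}\le\lambda z_n\le0$. By (1), $z_{n+1}-z_n\le2^{-n}u$ for some $u\in C$. Hence the elements $z_n'=z_n+2^{1-n}u$ decrease, dominate every $z_k$, and satisfy $\lambda z_n'\downarrow0$.

Define $\sigma$ on $[-t_1,0)$ as before, and put $\sigma(t)=z_n'$ for $t_{n+1}<t\le t_n$. The integral $F$ is now continuous and convex on $D=[-t_1,t_1]$, and the origin again solves $(P_\lambda)$. Strong duality would give $z$ with $tz\le F(t)$ on $D$. Taking $t=\pm t_n$ yields $z_n\le z\le z_n'$. So $z$ is an upper bound of $(z_n)$ with $\lambda z=0$, a contradiction.

(b) By (a), the duality property holds if and only if all bases $B_\mu$ are bounded. If one base $B_\lambda$ is weakly compact, then it is bounded and every weight $\mu$ has a positive minimum on it. Hence every $B_\mu$ is bounded.

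Conversely, let all bases be bounded, and suppose that some $B_\lambda$ is not weakly compact. By James' theorem [10], a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it. So some $\eta\in Z^*$ does not attain its infimum $m$ on $B_\lambda$. Then $\mu=\eta-m\lambda$ is a weight with infimum $0$ on $B_\lambda$. Since $\|z\|\ge1/\|\lambda\|$ on $B_\lambda$, the base $B_\mu$ is unbounded, a contradiction. □

*Remark 3*

(a) The last argument reflects the known connection between reflexivity and cones having both bounded and unbounded bases (cf. Casini and Miglierina [5]). Weights with bounded base are the ones that arise in the super efficiency of Borwein and Zhuang [3].

(b) For $C_E$, strong duality always holds with the weight $\lambda(t,y)=t$. It holds with all weights exactly when $E$ is reflexive. For the usual cone of $\ell^1$ it holds exactly with the weights bounded away from zero. For the usual cone of $\ell^p$, $1<p<\infty$, every weight admits a counterexample in one variable.

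(c) Among Banach lattices with a weight, the global theorem of [17] holds only in finite dimension. Indeed, an infinite-dimensional lattice has an infinite disjoint sequence in $B_\lambda$. If $B_\lambda$ is bounded, this sequence is equivalent to the unit vector basis of $\ell^1$, so $B_\lambda$ is not weakly compact.

(d) If only solutions interior to $D$ are considered, conditions other than the Levi property suffice (cf. [15], [18]). We do not claim a characterization for that smaller class.

Lemma 5 also yields converse duality, by the usual separation argument (cf. Jahn [9]).

**Theorem 6** *In the Banach setting, let $(P)$ be regular and let $F(\mathcal A)+C$ be closed. Assume that $\inf(P_{\lambda_0})>-\infty$ for a weight $\lambda_0$ with bounded base. Then the value of every maximal solution of $(P^*)$ is the value of a properly efficient solution of $(P)$.*

*Proof* Let $z$ be such a value, with weight $\mu$ in (8). Suppose that $z\notin F(\mathcal A)+C$. Separation gives $\eta\in C^*$ with $\eta z<\inf_{\mathcal A}\eta F$. For small $s>0$, the weight $\lambda=\eta+s\lambda_0$ has a bounded base and satisfies $\lambda z<\inf(P_\lambda)$. By Lemma 5,

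$$z+\big(\inf(P_\lambda)-\lambda z\big)c\in G(\mathcal B),$$

which contradicts maximality. Hence $z\ge F(\bar x)$ for some $\bar x\in\mathcal A$. By Theorem 3, $z=F(\bar x)$ and $\bar x$ solves $(P_\mu)$. □

## 6 Optimality conditions

The optimality conditions of [17] now carry over with operator multipliers.

**Theorem 7** *(a) Let $(P)$ be regular, let $\lambda$ have the Levi property, and let $\bar x$ solve $(P_\lambda)$. Then there is a maximal pair $(T,\Delta)\in\mathcal B$ with $G(T,\Delta)=F(\bar x)$ that satisfies (8) with $\mu=\lambda$ and*

$$\begin{aligned}
&(i)&&F(\bar x)+F^*(T)=T\bar x,\\
&(ii)&&\lambda(T-\Delta A)\bar x=0,\\
&(iii)&&\lambda\Delta(A\bar x+b)=0.
\end{aligned}$$

*(b) Let $\lambda$ be any weight, let $\bar x\in\mathcal A$, and let $(T,\Delta)\in\mathcal B$ satisfy (8) with $\mu=\lambda$ as well as (i)–(iii). Then $\bar x$ solves $(P_\lambda)$. Regularity is not needed here.*

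*Proof* (a) Apply Lemma 5 to $z=F(\bar x)$. Theorem 3 gives maximality and (i). The left side of (9) vanishes, which gives (ii) and (iii).

(b) By (9) and Theorem 3, $\lambda F(\bar x)=\lambda G(T,\Delta)\le\lambda F(x)$ for all $x\in\mathcal A$. □

Condition (i) says that $T$ belongs to the subdifferential $\partial F(\bar x)$, that is, $T(x-\bar x)\le F(x)-F(\bar x)$ on $D$. More generally, let $\lambda$ have the Levi property and let $\tau\in\partial(\lambda F)(x)$. For the operator $T$ of Theorem 2, the element $F(x)+F^*(T)-Tx$ lies in $C\cap\ker\lambda$ and therefore vanishes. As the opposite inclusion is evident,

$$\partial(\lambda F)(x)=\{\lambda T:\ T\in\partial F(x)\}\qquad\text{for every }x\in D.$$

In the algebraic setting this requires no interior point of $D$. In the Banach setting it holds with continuous operators, also at boundary points, as soon as $F$ is continuous at one interior point of $D$.
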